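# Unbounded Monitor Verification for Hidden Markov Models Is Undecidable with Three States per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor for a hidden Markov model (HMM) is a finite automaton that should raise an alarm when the probability of a dangerous state, given the observations so far, exceeds a threshold. Van der Maas and Junges proved that verifying a monitor up to a unary horizon is coNP-complete, and named longer and unbounded traces as a next goal. We determine how far exact verification can go in terms of the *width*, the largest number of states that share an observation. First, we give one explicit HMM of width three for which excluding missed alarms is coNP-complete for unary horizons, coNEXP-complete for binary horizons, and undecidable without a horizon. Second, the same bounds hold for the monitor that never raises an alarm, when the input is an HMM given by strictly positive $3\times3$ matrices. Third, three is the exact boundary: at width two, unbounded verification takes polynomial time. Fourth, at width four and without a horizon, no algorithm can tell a monitor that misses a risk close to 1 from one that misses only risks close to 0.

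## 1 Introduction

A runtime monitor in a safety-critical system must itself be trusted. Van der Maas and Junges [10] therefore verify monitors against a hidden Markov model of the system, and use their verifier to learn monitors that are correct by construction. Their guarantee covers traces up to a horizon. They prove the verification problem coNP-complete and list the treatment of longer, or even unbounded, traces as future work.

Their lower bound leaves room for much better algorithms. It encodes a formula in an HMM in which many states emit the same observation, whereas they note that few states do so in the benchmarks from the literature. Moreover, a learner verifies many monitors against a single HMM. This paper asks: *How much hidden state does it take to make monitor verification hard?*

*How much is hidden?* The *width* of an HMM is the largest number of states with the same observation. It bounds the number of states that an observer considers possible at any time. A typical HMM of width $d$ moves between $d$ hidden *modes* and emits an observation with every move. It is given by one $d\times d$ matrix per observation.

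*Illustrative example.* The HMM $\mathcal M_3$ has modes $0,1,2$ and observations $\mathtt H,\mathtt I,\mathtt D,\star$. Entry $(i,j)$ of $M_z$ is the probability of moving from mode $i$ to mode $j$ while emitting $z$:

$$
M_{\mathtt H}=\tfrac16\begin{pmatrix}1&0&0\\0&2&0\\0&0&4\end{pmatrix},\quad
M_{\mathtt I}=\tfrac16\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix},\quad
M_{\mathtt D}=\tfrac16\begin{pmatrix}1&2&1\\0&1&1\\0&0&1\end{pmatrix},\quad
M_{\star}=\tfrac16\begin{pmatrix}0&0&0\\0&1&0\\0&0&0\end{pmatrix}.
$$

The system starts in mode 1 with observation $\star$. Mode 1 is dangerous, and an alarm is due when its conditional probability exceeds $1/2$. This system can be simulated with one die. Yet no algorithm decides whether a given finite automaton raises every alarm that is due.

*Computational complexity results.* For deciding exactly whether a monitor is correct, we obtain the following bounds.

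| Horizon | Width at most two | Width three |
|---|---|---|
| unary | in P | coNP-complete |
| binary | in EXP | coNEXP-complete |
| unbounded | in P | undecidable |

The smallest width for which we know undecidability from earlier work is six, through Rote's results on probabilistic automata [13].

*Our approach.* Read backwards, a trace of $\mathcal M_3$ is a program that halves, inverts and decrements one rational register. The trace is unsafe exactly when the register stays positive. Such programs can guess numbers $A$ and $V$, compute $1/(1/A-V)=A+A^2V+\cdots$, and inspect the leading digits of the result. If $A$ has two nonzero digits, then $A^2V$ shows the digits of $V$ next to a shifted copy. This lets a finite automaton check a computation that is written in $V$. The higher-order terms could fake such a computation. We arrange that they begin at a position where the automaton insists on a zero, so they are caught before they do harm.

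*Contributions.* **(1)** We prove the bounds in the right column for missed alarms on the fixed HMM $\mathcal M_3$ (Sec. 3). **(2)** We prove them for the monitor that never raises an alarm, on three-mode HMMs whose probabilities are all positive and whose observations are part of the input (Sec. 4). **(3)** We give the algorithms for width two (Sec. 5). **(4)** We show that at width four, unbounded verification stays undecidable with an arbitrarily large tolerance (Sec. 6).

The deferred proofs are in Apps. A to D.

## 2 Formal Problem Statement

We use the setting of [10]. All input numbers are rational and, except for a unary horizon, written in binary.

### 2.1 Models

**Definition 1 (HMM, trace risk).** An HMM $(S,\iota,P,Z,\mathrm{obs},r)$ consists of a finite Markov chain $(S,\iota,P)$ with initial state $\iota$, an observation function $\mathrm{obs}\colon S\to Z$, and a risk function $r\colon S\to\mathbb Q_{\ge0}$. Its *width* is $\max_z|\mathrm{obs}^{-1}(z)|$.

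For $\tau\in Z^+$, let $\alpha_\tau(s)$ be the probability that the first $|\tau|$ states have the observations $\tau$ and that the last of them is $s$. The word $\tau$ is a *trace* if $\alpha_\tau\neq0$. Its *risk* is then
$$R(\tau)=\frac{\sum_s\alpha_\tau(s)\,r(s)}{\sum_s\alpha_\tau(s)}.$$

**Definition 2 (Modes).** Let $(M_z)_{z\in Z}$ be nonnegative $d\times d$ matrices whose sum is stochastic. They define an HMM *with $d$ modes*. Its states are the pairs $(z,j)$ with $0\le j<d$, and
$$\mathrm{obs}(z,j)=z,\qquad P\big((z,i),(z',j)\big)=M_{z'}[i,j].$$
It is *positive* if all entries of all $M_z$ are positive.

Such an HMM has width $d$. We regard $\alpha_\tau$ as a row vector indexed by the modes, so that $\alpha_{\tau z}=\alpha_\tau M_z$. By a *three-mode HMM* we mean the case $d=3$ with risk 1 in mode 1 and risk 0 in modes 0 and 2. An example is $\mathcal M_3$, with initial state $(\star,1)$.

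### 2.2 Verification Problems

**Definition 3 (Correct monitor).** A *monitor* is a complete deterministic finite automaton (DFA) over $Z$. Fix thresholds $0\le\lambda_s\le\lambda_u$ and a horizon $h\in\mathbb N\cup\{\infty\}$. A trace $\tau$ is *unsafe* if $R(\tau)>\lambda_u$ and *safe* if $R(\tau)<\lambda_s$. Among the traces of length at most $h$, a rejected unsafe trace is a *missed alarm* and an accepted safe trace is a *false alarm*. A monitor with neither is *correct*.

> **Problem statements.** Given an HMM, thresholds, a monitor, and a unary, binary or infinite horizon:
> 1. Is the monitor free of missed alarms?
> 2. Is the monitor correct?

Problem 1 is the case $\lambda_s=0$ of Problem 2. As observed in [10], a misclassified trace can be checked in time polynomial in its length and the input size. Both problems are therefore in coNP for unary horizons and in coNEXP for binary horizons.

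## 3 Hardness for a Fixed HMM

**Theorem 1.** *Fix the HMM $\mathcal M_3$ and $\lambda_u=1/2$. Deciding whether a given monitor is free of missed alarms is coNP-complete for unary horizons, coNEXP-complete for binary horizons, and undecidable for $h=\infty$.*

In particular, bounded verification cannot be made complete by choosing the horizon large enough.

**Corollary 1.** *No computable function of the number of monitor states bounds the length of a shortest missed alarm on $\mathcal M_3$.*

*Outline of the proof.* Sec. 3.1 translates unsafe traces into register programs. Sec. 3.2 expresses Turing machine computations by automata with a delay line. Sec. 3.3 finds a delay line in the digits of a rational number. Sec. 3.4 computes this number by a register program.

### 3.1 Relating Unsafe Traces to Register Programs

In a three-mode HMM, we identify $\alpha_\tau=(\alpha_0,\alpha_1,\alpha_2)$ with the quadratic form
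$$F_\tau(X,Y)=\alpha_0X^2+\alpha_1XY+\alpha_2Y^2.$$
Then $R(\tau)>1/2$ iff $\alpha_1>\alpha_0+\alpha_2$, that is, iff $F_\tau(-1,1)<0$.

For an invertible linear map $g$ of the plane, let $\mathrm{Sym}(g)$ be the $3\times3$ matrix of $F\mapsto F\circ g$, acting on rows of coefficients. If each $M_{z_i}$ is a positive multiple of $\mathrm{Sym}(g_{z_i})$, then for every trace $\tau$,

$$R(\tau\,z_k\cdots z_1)>\tfrac12\quad\text{iff}\quad F_\tau\big(g_{z_k}\circ\cdots\circ g_{z_1}(-1,1)\big)<0.\tag{1}$$

**Definition 4 (Program).** A *program* is a word over $\{\mathtt H,\mathtt I,\mathtt D\}$. It acts from left to right on a register with initial value $t=1$, by
$$\mathtt H\colon t\mapsto t/2,\qquad \mathtt I\colon t\mapsto 1/t,\qquad \mathtt D\colon t\mapsto t-1.$$
It is *executable* if the register is positive after every step.

*Example 1.* The program $\mathtt{IHID}$ produces the values $1,\frac12,2,1$ and is executable. The trace $\star\mathtt{DIHI}$ has a vector proportional to $(0,2,1)$ and risk $2/3$. The program $\mathtt{HD}$ is not executable, and the trace $\star\mathtt{DH}$ has risk $1/3$.

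**Lemma 1.** *For every program $z_1\cdots z_k$, the word $\star z_k\cdots z_1$ is a trace of $\mathcal M_3$. Its risk exceeds $1/2$ iff the program is executable.*

### 3.2 Automata with a Delay Line

Let $\Gamma=\{1,\dots,K\}$. For a word $w=w_0\cdots w_{m-1}$ over $\Gamma$, we put $w_j=0$ for $j<0$ and for $j\ge m$.

**Definition 5 (Delay automaton).** A *delay automaton* $\mathcal N$ is a nondeterministic finite automaton (NFA) over $\Gamma\times(\Gamma\cup\{0\})$. A *solution* is a pair $(n,w)$ with $n\ge1$, $w\in\Gamma^m$ and $w_0=1$ such that $\mathcal N$ accepts
$$(w_0,w_{-n})\,(w_1,w_{1-n})\cdots(w_{m-1},w_{m-1-n}).$$
The *size* of the solution is $n+m$.

With a suitable delay, $\mathcal N$ sees each configuration of a computation next to its predecessor.

**Lemma 2.** *Fix a nondeterministic Turing machine. From an input $x$, one can compute in polynomial time a delay automaton that has a solution iff the machine accepts $x$. Here $K$ depends only on the machine. An accepting run with $s$ steps yields a solution of size $O((s+|x|+1)^2)$.*

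### 3.3 A Delay Line in the Digits of a Fraction

Fix an integer base $B\ge200K$. A *guess* is a triple $(n,p,w)$ with $n\ge1$, $p\in\{3,7,11,\dots\}$, $w\in\Gamma^+$ and $w_0=1$. It determines the numbers

$$A=1+B^{-(4n+1)},\qquad V=\sum_j w_jB^{-p-4j},\qquad U=\frac1{1/A-V}.\tag{2}$$

We call the coefficient of $B^{-i}$ the digit at *position* $i$.

*Example 2.* For $n=1$, $p=15$ and $w=123$, the expansion in base $B$ is
$$U=1.\,0000\;1\;000000000\;|\,1000\,|\,2200\,|\,3410\,|\,062\mathbf 1\,|\cdots.$$
From position $p$ on, block $j$ shows $w_j$, $2w_{j-n}$, $w_{j-2n}$ and a zero. The pattern first breaks at position $2p$, where the term $A^3V^2$ contributes the bold digit. That digit takes the place of one of the zeros.

**Definition 6 (Certificate).** A *certificate* for $\mathcal N$ is a digit string
$$c_0\cdots c_\ell\;=\;1\;0^{4i}\;1\;0^{4i'+1}\prod_{j=0}^{m'-1}\big(x_j,\ 2y_j,\ y'_j,\ 0\big)$$
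with $i,i'\ge0$, $m'\ge1$, $x_j\in\Gamma$ and $y_j,y'_j\in\Gamma\cup\{0\}$, such that $\mathcal N$ accepts $(x_0,y_0)\cdots(x_{m'-1},y_{m'-1})$. For a guess and a certificate, the *remainders* are
$$\rho_i=B^i\Big(U-\sum_{j\le i}c_jB^{-j}\Big),\qquad 0\le i\le\ell.$$
The guess *matches* the certificate if all remainders lie in $(0,5K/B)$.

The certificates are accepted by an NFA of polynomial size that does not depend on $B$. The next lemma is the core of both hardness proofs at width three. It assumes no relation between $n$, $p$ and $|w|$, since a finite automaton could not enforce one.

**Lemma 3.** *Every guess satisfies $AV<1$ and $0<U-1<5K/B$. Moreover:*

- *(a) If a guess does not match a certificate, then the first remainder outside $(0,5K/B)$ is greater than $1$ or less than $-1/2$.*
- *(b) If some guess matches some certificate, then $\mathcal N$ has a solution.*
- *(c) If $(n,w)$ is a solution and $p=4(n+|w|)+3$, then $(n,p,w)$ matches a certificate of length $p+4|w|$.*

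### 3.4 Reduction to Missed Alarms

Let $B=2^b$ be the least power of two with $B\ge200K$. The programs $\mathsf{div}=\mathtt H^b$ and $\mathsf{mul}=\mathtt I\mathtt H^b\mathtt I$ divide and multiply the register by $B$. For a digit string $c$, we obtain $\mathsf{read}(c)$ as follows. Write every digit with $b$ bits, most significant first. Then replace each bit 1 by $\mathtt{DH}$ and each bit 0 by $\mathtt{IDHI}$.

Let $L_{\mathcal N}$ be the set of programs

$$
\underbrace{\mathtt{IHI}\,(\mathsf{mul}\,\mathtt D^{B-1})^{4n+1}}_{\text{(i)}}\;\;
\underbrace{\mathtt I\,\mathsf{mul}^{4k}\prod_{j=0}^{m-1}\big(\mathsf{mul}^4\,\mathtt D^{w_j}\big)}_{\text{(ii)}}\;\;
\underbrace{\mathsf{div}^f\,\mathtt{DI}}_{\text{(iii)}}\;\;
\underbrace{\mathsf{read}(c)}_{\text{(iv)}},
$$

where $n\ge1$, $k,f\ge0$, $w\in\Gamma^m$ has $w_0=1$, and $c$ is a certificate. Up to powers of $B$, part (i) computes $A$ and part (ii) computes $1/A-V$. Parts (iii) and (iv) compare $U$ with $c$. The parameters are independent of each other, so $L_{\mathcal N}$ has an NFA of polynomial size.

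**Lemma 4.** *$L_{\mathcal N}$ contains an executable program iff $\mathcal N$ has a solution. A solution of size $\sigma$ yields such a program of length $O(B\sigma)$.*

A monitor must be deterministic. We avoid the subset construction by recording nondeterministic choices in instructions that have no effect.

**Lemma 5.** *From an NFA for a set $L$ of programs, one can compute in polynomial time a monitor for $\mathcal M_3$ that has a missed alarm, for $\lambda_u=1/2$ and $h=\infty$, iff $L$ contains an executable program. An executable $\pi\in L$ yields a missed alarm of length at most $1+\gamma|\pi|$, where $\gamma$ is polynomial in the size of the NFA.*

*Proof of Thm. 1.* Fix a Turing machine and apply Lems. 2, 4 and 5 to an input $x$. If the machine does not accept $x$, the monitor has no missed alarm of any length. If it accepts within $s$ steps, there is a missed alarm whose length is at most a fixed polynomial in $s+|x|$.

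For a machine with a time bound, we take that polynomial as the horizon. It can be written in unary for an NP machine and in binary for a NEXP machine. A machine with an undecidable language gives the case $h=\infty$. The upper bounds were noted in Sec. 2.2. ∎

## 4 Hardness for Positive HMMs and a Trivial Monitor

Thm. 1 uses the monitor as a finite control, and it uses observations that never mix the modes. We now remove both features.

**Theorem 2.** *Given a positive three-mode HMM with any number of observations, deciding that no trace of length at most $h$ has risk above $1/2$ is coNP-complete for unary $h$, coNEXP-complete for binary $h$, and undecidable for $h=\infty$.*

This is the correctness problem for the one-state monitor that never raises an alarm, with $\lambda_u=1/2$ and any $\lambda_s\le\lambda_u$. Every other rational $\lambda_u>0$ gives the same bounds: replace the risk function $r$ by $\lambda_u+\eta(r-\frac12)$ for a small rational $\eta>0$.

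**Corollary 2.** *For probabilistic automata with four states, rational output values, and an alphabet that is part of the input, it is undecidable whether some word has value greater than $1/2$.*

*Proof.* Make each $M_z$ stochastic by adding an absorbing fourth state, and use the outputs $(0,1,0,\frac12)$. A word with vector $\alpha$ on the first three states has value $\frac12+\frac12(\alpha_1-\alpha_0-\alpha_2)$. ∎

*Outline of the proof.* In Sec. 4.1 we compute $U$ with instructions that detect every mistake by a wide margin. In Sec. 4.2 this margin lets us store the control state in the register.

### 4.1 Programs with a Margin

We use the following instructions, each of which is a Möbius transformation of $\mathbb R\cup\{\infty\}$:
$$
\mathtt S_c(t)=\frac{t-c}{B},\qquad \mathtt E(t)=\frac1{1-t/B},\qquad \mathtt E'(t)=\mathtt E(t)-1,\qquad \mathtt T_c(t)=\frac{t}{B-ct}.
$$
Here $c\in\{0,1/B\}\cup\Gamma$ for $\mathtt S_c$, and $c\in\{0,\dots,2K\}$ for $\mathtt T_c$. The register now starts at $B^2$. Let $L'_{\mathcal N}$ be the set of words

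$$
\underbrace{\big(\mathtt S_{1/B}\mathtt S_0^*\mathtt E\big)^*}_{\text{(i)}}\;\;
\underbrace{\mathtt S_1\mathtt S_0^{4n}\mathtt S_1\mathtt S_0^*\mathtt E}_{\text{(ii)}}\;\;
\underbrace{\mathtt S_{w_{m-1}}\mathtt S_0^3\cdots\mathtt S_{w_1}\mathtt S_0^3\,\mathtt S_{w_0}\mathtt S_0^{4k+1}\mathtt E'}_{\text{(iii)}}\;\;
\underbrace{\mathtt T_{c_1}\cdots\mathtt T_{c_\ell}}_{\text{(iv)}},
$$

where $n\ge1$, $k\ge0$, $w\in\Gamma^m$ has $w_0=1$, and $c_0\cdots c_\ell$ is a certificate. Regarding each instruction as one letter, $L'_{\mathcal N}$ has an NFA of polynomial size that does not depend on $B$.

*Example 3.* The word $\mathtt S_{1/B}\mathtt S_0\mathtt E$ takes $B^3$ through $B^2-B^{-2}$ and $B-B^{-3}$ to $B^4$. With any other number of letters $\mathtt S_0$, the register ends in $[-2,2]$. Thus part (i) builds a large power of $B$. Parts (ii) and (iii) spend it on writing $A$ and $V$.

**Lemma 6.** *Let $0<\delta\le1/2$ and $B\ge200K/\delta$. Call a value $t$* high *if $|t|>1/\delta$ or $t=\infty$, and* low *if $|t|\le2$.*

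- *(a) Every instruction maps every value that is not high to a low value.*
- *(b) Every prefix of a word in $L'_{\mathcal N}$ takes $B^2$ to a high or a low value.*
- *(c) Some word in $L'_{\mathcal N}$ takes $B^2$ to a high value iff $\mathcal N$ has a solution. A solution of size $\sigma$ yields such a word of length $O(\sigma^2)$.*

### 4.2 Removing the Finite Control

We give each state of the NFA for $L'_{\mathcal N}$ its own short interval, which holds the high register values in that state. By Lem. 6(a), a transition applied in the wrong interval throws the register out of all intervals for good. The same property makes the resulting matrices positive.

**Lemma 7.** *From a delay automaton $\mathcal N$, one can compute in polynomial time a positive three-mode HMM that has a trace of risk above $1/2$ iff $\mathcal N$ has a solution. A solution of size $\sigma$ yields such a trace of length $O(\sigma^2)$.*

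*Proof of Thm. 2.* Combine Lems. 2 and 7, and choose the horizon as in the proof of Thm. 1. ∎

## 5 Verification at Width Two

**Theorem 3.** *Given an HMM of width at most two, thresholds and a monitor, correctness for $h=\infty$ is decidable in polynomial time. For finite $h$, it is decidable in time polynomial in $h$ and the input size.*

So three is the least width at which unbounded verification is undecidable. It is also the least width for the other two lower bounds, unless $\mathrm P=\mathrm{NP}$ or $\mathrm{EXP}=\mathrm{NEXP}$, respectively.

*Outline of the proof.* At width two, the observer's belief is a single ratio. We arrange that a larger ratio is always at least as good for reaching a misclassification. A long counterexample then needs to repeat only one cycle.

**Definition 7 (Ratio graph).** A *ratio graph* is a finite directed multigraph with a set of start nodes, from which all nodes are reachable. Every node $v$ has a threshold $\theta_v\in\mathbb Q_{\ge0}\cup\{\infty\}$. Every edge carries a nondecreasing map of $(0,\infty)$ into itself of the form $t\mapsto(at+b)/(ct+d)$, with rational $a,b,c,d\ge0$.

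A walk that ends in $v$ is *bad from $t$* if its maps take $t$ to a value above $\theta_v$. A *counterexample* is a walk from a start node that is bad from 1.

**Lemma 8.** *From an HMM of width at most two, thresholds and a monitor, one can compute in polynomial time a ratio graph that has a counterexample with $k$ edges iff the monitor misclassifies a trace of length $k+1$.*

Let the graph have $N$ nodes. Its maps are continuous and nondecreasing. Hence the values from which some walk out of $v$ with at most $N$ edges is bad form an interval $(y_v,\infty)$, with $y_v\in[0,\infty]$.

**Lemma 9.** *A counterexample exists iff one of the following holds:*

1. *$y_v<1$ for a start node $v$.*
2. *$y_v=0$ for some node $v$.*
3. *Some node $v$ with $0<y_v<\infty$ has a closed walk with at most $N$ edges whose map $f$ satisfies $f(y_v)>y_v$.*

*Proof of Thm. 3.* For finite $h$, we propagate the largest attainable value at each node for $h-1$ rounds and compare it with the threshold in every round. By monotonicity, this finds a counterexample if there is one. Each number is the image of 1 under fewer than $h$ edge maps, so its bit size is polynomial in $h$ and the input size.

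For $h=\infty$, we compute all $y_v$ by $N$ rounds of backward propagation from the thresholds. We test condition 3 by $N$ rounds of forward propagation from each $y_v$. Each number arises from the input by at most $2N$ images or preimages under edge maps, so it has polynomial bit size. ∎

## 6 Verification with a Tolerance

The unsafe traces in Secs. 3 and 4 may exceed the threshold by very little. One may hope for a verifier that is allowed to answer either way when the worst rejected trace has a risk between $\lambda_s$ and $\lambda_u$. With one more mode, no such verifier exists for unbounded traces.

**Theorem 4.** *For every $0<\varepsilon<1/2$, there is a fixed HMM with four modes, seven observations and risks in $\{0,1\}$ with the following property. No algorithm distinguishes the monitors that reject some trace, of any length, with risk above $1-\varepsilon$ from those that reject only traces with risk below $\varepsilon$.*

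Two integer counters are stored in the ratios of three modes. A zero test replaces two of the three weights by their mean. A correct test changes nothing. A wrong test increases the product of the three weights by a large factor, which can never be undone. The fourth mode records what this product should be. App. D gives the proof.

## 7 Related Work

*Monitors for stochastic systems.* Trace risk is taken from [9] and the verification problem from [10]. The hardness proof in [10] needs a width that grows with the number of clauses. Later work accelerates the underlying computation of conditional probabilities [4] and learns interval HMMs for monitoring [14].

*Probabilistic automata.* A probabilistic automaton with $d$ states becomes an HMM with $d$ modes if its input letters are drawn at random and observed. Undecidability in fixed dimension was shown by Claus [5] and by Blondel and Canterini [3]. Rote [13] obtained seven states, and six with rational outputs. Cor. 2 lowers the latter number to four, although Rote needs only four letters and our alphabet is unbounded. Bell and Semukhin [2] reduce subset sum to hitting a cutpoint exactly with three states. Undecidability with a gap goes back to Condon and Lipton [6], building on Freivalds [7]. The contribution of Thm. 4 is the fixed model of width four.

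*Matrices of small dimension.* Quartz, Shevchenko, De Sterck and Liu [12] proved that mortality is undecidable for $2\times2$ integer matrices, by way of point-to-point reachability on the projective line. Squaring such an equality test gives a non-strict inequality for $3\times3$ matrices. Monitor verification requires a strict inequality and nonnegative matrices, so our register can never be tested for equality. Lem. 3 takes the place of that test.

*Techniques.* Lifting matrices to quadratic terms is standard for probabilistic automata [3,5,13]. Comparing an encoded computation with a shifted copy of itself appears in the work of Jones and Matiyasevich [8]. Lem. 9 resembles the treatment of cycles for inequalities with two variables [1]. The counter encoding in App. D is Minsky's [11].

## 8 Conclusion and Future Work

Exact monitor verification extends to unbounded traces at width two, and there it takes polynomial time. At width three it is undecidable, both for one fixed HMM and for positive HMMs with a trivial monitor. Three questions remain open: (1) Can the supremum of the risk over all traces be approximated at width three? (2) Does width two admit a polynomial algorithm for binary horizons? (3) Does Cor. 2 hold with three states? Our construction does not give this, since only the sum of its matrices is stochastic.

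## A Proofs for Sec. 3

**Proof of Lem. 1.** Put
$$g_{\mathtt H}(X,Y)=(X,2Y),\qquad g_{\mathtt I}(X,Y)=(Y,X),\qquad g_{\mathtt D}(X,Y)=(X+Y,Y).$$
Substituting into $X^2$, $XY$ and $Y^2$ shows that $6M_z=\mathrm{Sym}(g_z)$ for these three observations. The matrices are invertible, so the word is a trace.

Let $(X_0,Y_0)=(-1,1)$ and $(X_i,Y_i)=g_{z_i}(X_{i-1},Y_{i-1})$. Since $F_\star=XY$, equation (1) says that the risk exceeds $1/2$ iff $X_kY_k<0$.

The three maps act on $t=-X/Y$ as $t/2$, $1/t$ and $t-1$. So an executable program has $X_iY_i<0$ throughout. If a decrement makes the register nonpositive, then $X_iY_i\ge0$ at that step. The maps turn $XY$ into $2XY$, $XY$ and $XY+Y^2$, so the product stays nonnegative from then on. ∎

**Proof of Lem. 2.** Assume that the machine has one tape, infinite to the right. Write a configuration as a word of tape cells in which the scanned cell also carries the state. Code a separator $\#$ by 1 and the other symbols by $2,\dots,K$. For words $u,v$ of equal length, let $u\otimes v$ be the corresponding word of pairs.

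Let $\mathit{Init}$ consist of the words $C\otimes0^{|C|}$, where $C$ is the initial configuration on $x$, padded with any number of blanks. Let $\mathit{Step}$ consist of the words $C'\otimes C$, where $|C|=|C'|$ and $C'$ is a successor of $C$. The set $\mathit{Step}$ is regular, because $C$ and $C'$ differ only around the head. Let $\mathcal N$ accept those words of
$$(\#,0)\;\mathit{Init}\;\big((\#,\#)\,\mathit{Step}\big)^*\;(\#,\#)$$
whose first track contains the accepting state. It has $O(|x|+1)$ states.

Given an accepting run $C_0,\dots,C_s$, pad its configurations to length $n-1=s+|x|+1$. Then $n$ and $w=\#C_0\#\cdots\#C_s\#$ form a solution of the claimed size.

Conversely, let $(n,w)$ be a solution. The first track of the accepted word is $w=\#C_0\#\cdots\#C_s\#$. The second is $0^{|C_0|+1}\#C'_0\#\cdots C'_{s-1}\#$, where $C_{i+1}$ is a successor of $C'_i$. The second track is a prefix of $0^nw$, so $\#C'_0\#\cdots C'_{s-1}\#$ is a prefix of $w$. Hence $C'_i=C_i$ for all $i<s$, and $C_0,\dots,C_s$ is a run that visits the accepting state. ∎

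**Proof of Lem. 3.** Put $a=4n+1$. From $B\ge200K$ and $w_0=1$ we get $1<A<1.01$ and $B^{-p}\le V<1.01B^{-p}$. As $p\ge3$, this gives $AV<0.01$. Therefore
$$U=\frac A{1-AV}=A+A^2V+\Delta,\qquad\text{where}\quad \Delta=\frac{A^3V^2}{1-AV}\in\big(B^{-2p},\,2B^{-2p}\big).$$

Write $A+A^2V=\sum_{i\ge0}d_iB^{-i}$ by collecting the following contributions:

- The term $A$ contributes 1 at positions $0$ and $a$.
- The term $A^2V=V+2B^{-a}V+B^{-2a}V$ contributes $w_j,\ 2w_{j-n},\ w_{j-2n},\ 0$ at the four positions starting at $p+4j$, for every $j\ge0$.

Since $p\equiv3$ and $a\equiv1\pmod4$, position $a$ can meet only the third entry of a block. Hence $d_0=1$ and $0\le d_i\le2K$ for all $i$. Also $d_i=0$ whenever $i\equiv2\pmod4$. Every certificate has zeros at these positions too, and $2p$ is one of them.

Define
$$\bar\rho_i=B^i\Big(U-\sum_{j\le i}d_jB^{-j}\Big)=\sum_{j>i}d_jB^{i-j}+B^i\Delta.$$
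Then
$$0<\bar\rho_i<\frac{2K}{B-1}+\frac2B\le\frac{5K}B\quad\text{for }i<2p,\qquad\text{and}\qquad\bar\rho_{2p}>1.$$
The case $i=0$ is the claim on $U-1$.

(a) Let $c_0\cdots c_\ell$ be a certificate. Suppose that some $i\le\ell$ satisfies $c_i\ne d_i$ or $i=2p$, and take the least one. The earlier remainders are $\rho_j=\bar\rho_j\in(0,5K/B)$. If $i=2p$, then $c_i=d_i=0$ and $\rho_i=\bar\rho_i>1$. If $i<2p$, then $\rho_i=\bar\rho_i+d_i-c_i$ is greater than 1 or less than $-1/2$. If there is no such $i$, the guess matches. This proves (a), and it shows that

$$\text{the guess matches }c\quad\text{iff}\quad \ell<2p\ \text{ and }\ c=d_0\cdots d_\ell.\tag{3}$$

(b) Suppose that the guess matches $c$. After position 0, the first nonzero $d_i$ is at position $\min(a,p)$. The first nonzero $c_i$ is at a position congruent to 1 modulo 4. By (3), these positions agree, so $a<p$.

The next nonzero $d_i$ is at position $p$, and the next nonzero digit of $c$ is $x_0$. So the blocks of $c$ start at position $p$. Hence $x_j=w_j$ and $y_j=w_{j-n}$ for $j<m'$. Since $x_j\ne0$, we have $m'\le|w|$. Thus $(n,w_0\cdots w_{m'-1})$ is a solution.

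(c) Put $m=|w|$ and $\ell=p+4m-1<2p$. Then
$$d_0\cdots d_\ell=1\;0^{4n}\;1\;0^{4m+1}\prod_{j=0}^{m-1}\big(w_j,\ 2w_{j-n},\ w_{j-2n},\ 0\big).$$
This is a certificate, and the guess matches it by (3). ∎

**Proof of Lem. 4.** We first analyze $\mathsf{read}$. For $u\in(0,1)$, write $\langle u\rangle=u/(1-u)$. From the value $\langle u\rangle$, the program $\mathtt{DH}$ is executable iff $u>1/2$, and it yields $\langle2u-1\rangle$. Since $1/\langle u\rangle=\langle1-u\rangle$, the program $\mathtt{IDHI}$ is executable iff $u<1/2$, and it yields $\langle2u\rangle$.

So a bit $\beta$ can be read iff $2u-\beta\in(0,1)$. This condition by itself implies $u\in(0,1)$, so it suffices to check it after each complete digit. Hence $\mathsf{read}(c_0\cdots c_\ell)$ is executable from $\langle u\rangle$ iff

$$B^i\Big(Bu-\sum_{j\le i}c_jB^{-j}\Big)\in(0,1)\quad\text{for all }i\le\ell.\tag{4}$$

Now take a program in $L_{\mathcal N}$. Put $p=4(k-n)+3$, and define $A$ and $V$ by (2).

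Part (i) sets the register to 2 and then applies $t\mapsto B(t-1)+1$ exactly $4n+1$ times. It is executable and yields $B^{4n+1}A$. Part (ii) yields
$$\frac{B^{4k+4m}}{B^{4n+1}A}-\sum_{j<m}w_jB^{4(m-1-j)}=B^{p+4m-4}\,(1/A-V).$$
After each of its decrements, the register is a power of $B$ times $1/A-V'$ for some $V'\le V$. So part (ii) is executable iff $AV<1$.

Suppose that the whole program is executable. Then $B^{-p}\le V<1$, so $p>0$ and $(n,p,w)$ is a guess. After $\mathsf{div}^f$, the register is $1/u$, where $Bu=B^gU$ for an integer $g$. The decrement in part (iii) forces $u<1$, and that part yields $\langle u\rangle$.

By (4) with $i=0$, we have $1<B^gU<2$. As $1<U<2$, this forces $g=0$. The quantities in (4) are therefore the remainders $\rho_i$. They all lie in $(0,1)$, so the guess matches $c$ by Lem. 3(a). By Lem. 3(b), $\mathcal N$ has a solution.

Conversely, let $(n,w)$ be a solution with $m=|w|$. Choose $k=2n+m$, so that $p=4(n+m)+3$. Choose $f=p+4m-5$, so that $u=U/B$. Take $c$ from Lem. 3(c). Then $AV<1$, $u<1$, and (4) holds, so the program is executable. The numbers $n,m,k,f,|c|$ are all $O(\sigma)$, which gives the length bound. ∎

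**Proof of Lem. 5.** Take an NFA for the reversal of $L$ with one initial state and no empty transitions. Number its transitions $1,\dots,s$. Encode transition $i$, with label $z$, by the word $(\mathtt{II})^i\,\mathtt{HIHI}\,z$. These words form a prefix code, and each determines its transition. So the encodings of accepting runs are recognized by a DFA of polynomial size. Let the monitor reject exactly the words that consist of $\star$ followed by such an encoding.

The reversal of an encoding is a program of $L$ with blocks $\mathtt{IHIH}\,(\mathtt{II})^i$ inserted, and every program of $L$ arises in this way. These blocks are executable from every positive value and leave it unchanged. The claim follows from Lem. 1, with $\gamma=2s+5$. ∎

## B Proofs for Sec. 4

**Proof of Lem. 6.** (a) If $|t|\le1/\delta$, then $|t|/B\le1/(200K)$. Hence $\mathtt S_c(t)$, $\mathtt E'(t)$ and $\mathtt T_c(t)$ have absolute value at most $0.01$, and $|\mathtt E(t)|\le1.01$. In particular, a low register stays low.

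(b) Parts (i) to (iii) consist of *rounds*. A round is a sequence of $\mathtt S$-instructions followed by an *exit*, which is $\mathtt E$ or $\mathtt E'$. Suppose that a round starts at $B^\kappa\mu$, with an integer $\kappa\ge2$ and $0.99\le\mu\le1$. After $i\le\kappa$ of its $\mathtt S$-instructions, the register is
$$B^{\kappa-i}\mu-\theta\qquad\text{with}\quad0\le\theta\le K/(B-1)<0.01.$$
This value is high for $i<\kappa$ and low for $i=\kappa$. If the exit comes after $i\le\kappa-2$ instructions, it is applied to a value $t\ge2B$. Then $\mathtt E(t)\in[-1,0)$, so the result of either exit is low.

In the only remaining case, the round has exactly $\kappa-1$ instructions $\mathtt S_{b_\kappa}\cdots\mathtt S_{b_2}$ before its exit. The exit is then applied to a value $t$ with
$$t/B=\mu-\sum_{i=2}^{\kappa}b_iB^{-i}.$$
The three kinds of rounds give the following results:

- A round in part (i) starts at $B^\kappa$. It has $t/B=1-B^{-\kappa-1}$ and ends at $B^{\kappa+1}$.
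- The round in part (ii) starts at $B^\kappa$. Put $\kappa'=\kappa-4n-1$, which is at least 2. The round has $t/B=1-B^{-\kappa'}A$ and ends at $B^{\kappa'}/A$.
- The round in part (iii) starts at $B^{\kappa'}/A$. It has $t/B=1/A-V=1/U$ for the guess $(n,4k+3,w)$, and it ends at $1/(U-1)$.

The first two results have the form assumed at the start of a round. The third is $1/\rho_0$, which is high by Lem. 3.

In part (iv), $\mathtt T_{c_i}$ takes $1/\rho_{i-1}$ to $1/\rho_i$, because $\rho_i=B\rho_{i-1}-c_i$. The register is high while the remainders lie in $(0,5K/B)$. By Lem. 3(a), it becomes low at the first remainder that does not. This proves (b).

(c) By the above, a word that ends at a high value gives a guess that matches a certificate. Then Lem. 3(b) gives a solution.

Conversely, given a solution $(n,w)$ with $m=|w|$, take $p$ and $c$ from Lem. 3(c), and put $k=n+m$. Use part (i) to reach $B^\kappa$ with $\kappa=p+4(m-1)+4n+1$. Give every round in parts (i) and (ii) the right number of letters $\mathtt S_0$. Part (iii) has $p+4(m-1)-1=\kappa'-1$ instructions before its exit, as required. The resulting word ends at a high value and has length $O(\sigma^2)$. ∎

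**Proof of Lem. 7.** Take an NFA for $L'_{\mathcal N}$ with states $1,\dots,s$, one initial state $q_0$, one accepting state $q_f$, and no empty transitions. Put $\delta=1/(20s)$ and $B=200K/\delta$. This is not circular, since $s$ does not depend on $B$.

*Storing the state.* Code a state $q$ and a register value $t$ by the point $2\delta q+1/t$ of $\mathbb R\cup\{\infty\}$. Let
$$I_q=(2\delta q-\delta,\;2\delta q+\delta),\qquad J=[-\tfrac15,\tfrac15].$$
The intervals $I_q$ are disjoint and contained in $(0,\frac3{20})$. The code of $(q,t)$ lies in $I_q$ iff $t$ is high, and it lies outside $J$ if $t$ is low.

Let $e$ be a transition from $q$ to $q'$ with instruction $\varphi$. Let $f_e$ be the Möbius transformation that takes the code of $(q,t)$ to the code of $(q',\varphi(t))$, for all $t$. By Lem. 6(a),

$$y\notin I_q\quad\text{implies}\quad f_e(y)\notin J.\tag{5}$$

Let $y_0$ be the code of $(q_0,B^2)$. We claim that $f_{e_k}\circ\cdots\circ f_{e_1}(y_0)\in I_{q_f}$ iff $e_1\cdots e_k$ is an accepting run whose instructions take $B^2$ to a high value.

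The "if" direction holds by construction. For the converse, note that by (5) a point outside $J$ stays outside. So all intermediate points lie in $J$, and again by (5), each $e_i$ is applied to a point in the interval of its source state.

We may assume that every transition lies on an accepting run, so Lem. 6(b) applies to every run from $q_0$. Suppose inductively that $e_1\cdots e_i$ is a run to a state $q$. Its value is high or low. It is not low, since its code lies in $J$. So the code lies in $I_q$, and $e_{i+1}$ must start in $q$. For $i=k$, the code lies in both $I_q$ and $I_{q_f}$, so $q=q_f$. This proves the claim.

*Positive matrices.* Choose a rational Möbius transformation $\psi$ that maps the interior of $J$ onto $(0,\infty)$ and $y_0$ to 1. Let $g_e$ be an invertible rational linear map of the plane that acts on $-X/Y$ as $\psi\circ f_e\circ\psi^{-1}$.

By (5), $g_e$ maps every nonzero vector with $XY\ge0$ to a vector with $XY>0$. The closed positive quadrant without the origin is connected, so its image lies in a single open quadrant. After changing the sign of $g_e$ if necessary, all its entries are therefore positive. Then so are all entries of $\mathrm{Sym}(g_e)$.

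Write $\psi(I_{q_f})=(\xi,\xi')$ with $0<\xi<\xi'<\infty$. The form
$$F_0=(X+\xi Y)(X+\xi'Y)$$
has positive coefficients. It is negative exactly when $-X/Y\in(\xi,\xi')$.

*The HMM.* The observations are $\star$ and the transitions $e$. Put $M_e=\eta\,\mathrm{Sym}(g_e)$, with a rational $\eta>0$ so small that all row sums of $\sum_eM_e$ are below 1. Let each row of $M_\star$ be the positive multiple of $F_0$ that raises the corresponding row sum to 1. The initial state is $(\star,0)$. This is a positive three-mode HMM, and it is computable in polynomial time.

The initial form is $X^2$. Until $\star$ is observed again, the form remains a positive multiple of a square, so the risk is at most $1/2$. Every further $\star$ resets the form to a positive multiple of $F_0$. By (1), a trace that continues with $e_k\cdots e_1$ after its last such reset has risk above $1/2$ iff $f_{e_k}\circ\cdots\circ f_{e_1}(y_0)\in I_{q_f}$. The lemma now follows from the claim and Lem. 6(c). The trace $\star\star\,e_k\cdots e_1$ gives the length bound. ∎

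## C Proofs for Sec. 5

**Proof of Lem. 8.** We first build a graph whose nodes are pairs $(q,\Sigma)$. Here $q$ is a monitor state and $\Sigma$ is a nonempty set of HMM states with a common observation. A trace $\tau$ leads to the monitor state after $\tau$ and the support of $\alpha_\tau$. This pair determines the possible next observations and the next pair for each of them. So the traces of length $k+1$ correspond to the walks with $k$ edges from the node of the one-letter trace.

If $\Sigma=\{s,s'\}$, in a fixed order, the *value* of $\tau$ is $\alpha_\tau(s)/\alpha_\tau(s')\in(0,\infty)$. If $\Sigma$ is a singleton, the value is 1. An edge from support $\{s,s'\}$ to support $\{u,u'\}$ acts on values as
$$t\mapsto\frac{P(s,u)\,t+P(s',u)}{P(s,u')\,t+P(s',u')}.$$
Both numerator and denominator are positive for $t>0$. Every other edge acts as a positive constant.

At each node, misclassification is a strict linear inequality in $t$ or does not depend on $t$. So the misclassified values form an interval $(\theta,\infty)$ or $(0,\theta)$, with $\theta\in[0,\infty]$.

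It remains to make the maps nondecreasing. Replace each node $v$ by copies $v^+$ and $v^-$, which store $t$ and $1/t$. Both copies of the first node are start nodes. Replace an edge from $v$ to $v'$ with map $f$ as follows:

- If $f$ is nondecreasing, add $v^+\to v'^+$ with $f(t)$ and $v^-\to v'^-$ with $1/f(1/t)$.
- Otherwise $f$ is decreasing. Add $v^+\to v'^-$ with $1/f(t)$ and $v^-\to v'^+$ with $f(1/t)$.

All new maps have the form required by Def. 7. Every original walk has two lifts, which end in opposite copies.

If the misclassified values at $v$ are $(\theta,\infty)$, give $v^+$ the threshold $\theta$. Otherwise they are $(0,\theta)$, and we give $v^-$ the threshold $1/\theta$. The other copy gets the threshold $\infty$. Finally, delete the unreachable nodes. ∎

**Proof of Lem. 9.** The map $f$ of any walk again has the form $(at+b)/(ct+d)$ with nonnegative coefficients. So $f$ is nondecreasing, while $f(t)/t=(a+b/t)/(ct+d)$ is nonincreasing.

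Conditions 1 and 2 give a counterexample directly, as every node is reached with a positive value. Under condition 3, we have $f(t)\ge\gamma t$ for all $t\le y_v$, where $\gamma=f(y_v)/y_v>1$. So we can walk to $v$, repeat the closed walk until the value exceeds $y_v$, and finish with a bad walk.

Conversely, take a shortest counterexample, with values $t_0,\dots,t_k$. If $k\le N$, then condition 1 holds. Otherwise, some node $v$ occurs at two positions $i<j$ among the last $N+1$. Let $f$ be the map of the closed walk between them.

The rest of the walk shows that $t_j>y_v$. Moreover $t_j>t_i$, since otherwise deleting the closed walk would give a shorter counterexample. There are three cases:

- If $y_v=0$, then condition 2 holds.
- If $0<y_v\le t_i$, then $f(y_v)/y_v\ge t_j/t_i>1$, so condition 3 holds.
- If $y_v>t_i$, then $f(y_v)\ge t_j>y_v$, so condition 3 holds. ∎

## D Construction for Sec. 6

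**Proof of Thm. 4.** *Counter words.* Consider words over the letters $\mathtt{inc}_i$, $\mathtt{dec}_i$, $\mathtt{zero}_i$ with $i\in\{1,2\}$. They act on two integer counters that start at zero. A word is *valid* if counter $i$ is zero at every occurrence of $\mathtt{zero}_i$.

It is undecidable whether a two-counter machine halts when started with empty counters [11, Ch. 14]. Store the machine's counter values $j,j'$ as the number $2^j3^{j'}$ in counter 1, with counter 2 at zero. Put
$$\mathsf{back}=\mathtt{zero}_1\,(\mathtt{dec}_2\,\mathtt{inc}_1)^*\,\mathtt{zero}_2.$$
For $k\in\{2,3\}$, the following regular sets simulate the machine's instructions:

- $(\mathtt{dec}_1\,\mathtt{inc}_2^k)^*\,\mathsf{back}$ multiplies the number by $k$.
- $(\mathtt{dec}_1^k\,\mathtt{inc}_2)^*\,\mathsf{back}$ contains a valid continuation iff $k$ divides the number, and then divides it by $k$.
- The set of words $(\mathtt{dec}_1\,\mathtt{inc}_2)^l\,\mathsf{back}$ with $k\nmid l$ contains a valid continuation iff $k$ does not divide the number, and then leaves it unchanged.

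Begin with $\mathtt{inc}_1$, follow the machine's control, and end with $\mathtt{dec}_1^*\,\mathtt{zero}_1\mathtt{zero}_2$ in the halting state. This gives a regular language $L$ that contains a valid word iff the machine halts.

*The HMM.* Choose integers $G\ge3/\varepsilon$ and $C\ge G/\varepsilon$. Write a vector over the four modes as $(Gx,y_0,y_1,y_2)$. Only the first mode has risk 1. The six letters act by the following nonnegative linear maps:

- $\mathtt{inc}_i$ multiplies $x$ by $C$ and $y_i$ by $C^3$.
- $\mathtt{dec}_i$ is the inverse of $\mathtt{inc}_i$.
- $\mathtt{zero}_i$ replaces both $y_0$ and $y_i$ by their mean.

Scale the six matrices by a common factor so that all row sums of their sum are below 1. Add an observation $\star$ whose rows are the positive multiples of $(G,1,1,1)$ that make the total stochastic. The initial state is $(\star,0)$. Common factors do not affect the risk, so we ignore them. After the trace $\star\star$, we then have $x=y_0=y_1=y_2=1$, and all four weights stay positive.

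*Valid words.* Along a valid word with counter values $n_1,n_2$, we have
$$y_0=1,\qquad y_1=C^{3n_1},\qquad y_2=C^{3n_2},\qquad x=C^{n_1+n_2}.$$
A valid $\pi\in L$ ends with both counters at zero. So $R(\star\star\pi)=G/(G+3)>1-\varepsilon$.

*Invalid words.* Let $\Phi=y_0y_1y_2/x^3$, which starts at 1. Increments and decrements preserve $\Phi$. The letter $\mathtt{zero}_i$ multiplies it by
$$\frac{(y_0+y_i)^2}{4y_0y_i}\ge1.$$
At the first wrong test, $y_i/y_0$ is at least $C^3$ or at most $C^{-3}$, so this factor is at least $C^3/4$. Thus an invalid word $\pi$ ends with $\Phi\ge C^3/4$. By the inequality of arithmetic and geometric means,
$$y_0+y_1+y_2\ge3\,\Phi^{1/3}x>Cx.$$
Hence $R(\star\star\pi)<G/(G+C)<\varepsilon$.

Let the monitor reject exactly the words $\star\star\pi$ with $\pi\in L$. If the machine halts, the monitor rejects a trace with risk above $1-\varepsilon$. Otherwise, it rejects only traces with risk below $\varepsilon$. ∎
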